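# A Randomized Method of Centers for Dense Convex Polynomial Programs of Fixed Degree, with Nearly Linear Work per Bit after Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fix an even degree $d\ge4$. Consider a feasible program whose objective and constraints are $m$ polynomials of degree at most $d$, each convex on all of $R^n$. Its coefficients and variables are bounded by $2^L$, where $L\ge\log_2 n$. We give a randomized algorithm that, with high probability, finds a point that is feasible and optimal to within $2^{-L}$. It makes one linear change of variables in each polynomial and uses $\tilde O(mn^dL)$ further real arithmetic operations. Up to logarithms, a bit of accuracy therefore costs as much as reading the dense input, whereas cutting plane methods spend $n$ times as much. Each change of variables costs $O(n^{d+1})$ operations with ordinary matrix multiplication and $O(n^{d+0.2})$ with fast matrix multiplication. The method rests on a structural theorem: if a convex polynomial of fixed degree has bounded Gaussian mean Hessian, then its leading tensor has Frobenius norm $O(\sqrt n)$.

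**Key Words:** convex polynomial programming, method of centers, inexact directions, cutting plane methods, tensor sampling.

## 1. Introduction

The subject of this paper is the convex polynomial program

$$
(CP)\begin{cases}\text{minimize}& p_1(x)\\ \text{subject to}& p_i(x)\le0,\quad i=2,\dots,m,\\ & a_j^Tx\le b_j,\quad j=1,\dots,r,\\ &\|x\|_\infty\le2^L .\end{cases}
$$

Here $x\in R^n$, $n\ge2$, $m\ge1$, and $L\ge\log_2n$ is an integer. Each $p_i$ is convex on $R^n$, has degree at most $d$, and is given by the list of all its $O(n^d)$ coefficients.

The even number $d\ge4$ is fixed, and all constants may depend on it. The notation $\tilde O$ hides logarithmic factors. We count operations on real numbers. Comparisons, square roots, and draws of a uniform random real or integer each count as one operation.

For a quadratic objective and $O(n)$ linear constraints, Mehrotra and Sun [14] obtained a bound of $O(n^{3.5}L)$ operations from Huard's method of centers [9]. They follow the centers of shrinking level sets, control the error through a complete Taylor expansion, and observe that the search directions may be inexact. They went on to treat convex quadratic constraints [16], and smooth convex functions that satisfy a curvature condition [15].

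Much less is known for polynomials of higher degree. Their Hessians can degenerate, and the small barrier parameter of a quadratic constraint is lost. For example, symmetric self-concordant barriers for the set $\sum_jx_j^4\le1$ have parameter nearly linear in $n$ [5]. Slot, Steurer and Wiedmer [19] recently bounded the size of a minimizer of a convex polynomial over a polyhedron, and deduced polynomial-time approximability from the ellipsoid method. Fast iterative methods exist for $\ell_p$ regression [2], for structured quartics [6], and for quartics with a bounded condition number [17].

For $(CP)$ in general, the best published bound known to us comes from cutting plane methods [10,20]. They use $O(nL)$ gradient evaluations, and hence $O(mn^{d+1}L)$ operations on the polynomials. We remove the factor $n$ from the cost per bit, up to logarithms.

Let $\mu(n)$ be the cost of multiplying an $n^{d-1}\times n$ matrix by an $n\times n$ matrix.

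**Theorem 1.1** Suppose that $(CP)$ is feasible, with optimal value $z^*$, and that all its coefficients are at most $2^L$ in absolute value. Let $0<\delta<1/2$. There is a randomized algorithm that uses

$$
O\Big(m\,\mu(n)+\Big(mn^d\ln\frac{mnL}{\delta}+rn^2\Big)L\ln n\Big)\tag{1.1}
$$

operations and returns a point $x$ with $\|x\|_\infty\le2^L$. With probability at least $1-\delta$, this point satisfies $p_1(x)\le z^*+2^{-L}$ and violates no constraint by more than $2^{-L}$.

If some point of the box satisfies all the polynomial and linear constraints with slack at least $2^{-L}$, then the same holds with no violation of the constraints.

Ordinary matrix multiplication gives $\mu(n)=O(n^{d+1})$. Suppose that $L\ge n$, as is the case when $L$ denotes the input length, and that $r=O(mn^{d-2})$. Then (1.1) is $\tilde O(mn^dL)$ without fast matrix multiplication. With it, $\mu(n)=O(n^{d+0.2})$ [11], and the excess $0.2$ can be replaced by a quantity that tends to zero as $d$ grows [12].

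In the other direction, $\Omega(mn^d)$ coefficients must be read even when $L=O(\ln n)$ (Proposition 5.1). We make no claim about bit complexity or sparse input, and we do not improve the known bounds for quadratic programs.

The algorithm still makes about $n$ cuts per bit. The saving comes from computing each cut from only $\tilde O(n^{d-1})$ coefficients of each polynomial. Three facts make this possible.

1. In a suitable basis, convexity forces the leading tensor to have a small Frobenius norm (Theorem 2.2).
2. A cut need only be valid at $n+2$ points that are fixed in advance.
3. If we move only halfway towards each trial point, the uniform convexity of a polynomial pays for the sampling error, at every scale.

Several ingredients come from earlier work. Marsden, O'Carroll, Sidford and Zhang [13] used the fact that a cutting plane method tolerates gradient noise that is small only in fixed directions. Sampling entries in proportion to their squares is due to Achlioptas and McSherry [1]. Expanding about the current point and solving to constant accuracy is the iterative refinement of [2]. Our basis is a version of the $\ell$-position of Banach space theory [7].

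The result closest to Theorem 2.2 that we know is the variance bound of Paouris and Valettas [18] for subspaces of $L_p$. Among forms, it concerns sums of powers of linear functions, whereas a convex form need not even be a sum of squares [4].

Section 2 introduces the basis and the sampled gradient. Section 3 gives the algorithm and its convergence theorem. The deferred proofs are in Section 4. Section 5 deduces Theorem 1.1 and proves the lower bound.

## 2. Gaussian Position and Sampled Gradients

We write $|\cdot|$ for the Euclidean norm and $\xi$ for a standard Gaussian vector in $R^n$. We often integrate by parts, in the form $\mathbb E\,\xi_if(\xi)=\mathbb E\,\partial_if(\xi)$.

Let $p$ be a convex polynomial of degree at most $d$. Its *leading form* $P$ is its homogeneous part of degree $d$. This form is convex, because $P(h)=\lim_{t\to\infty}t^{-d}p(th)$. It is also even and vanishes at the origin, so it is nonnegative.

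The *tensor* of $P$ is the symmetric array $T$ with $P(h)=T[h,\dots,h]$. The Frobenius norm $\|T\|_F$ is the Euclidean norm of its $n^d$ entries.

For a nonsingular matrix $B$ let

$$
\tilde P(u)\equiv P(Bu),\qquad W(B)\equiv\mathbb E\,\nabla^2\tilde P(\xi).
$$

We say that $B$ puts $P$ in *Gaussian position* if $\frac12I\preceq W(B)\preceq2I$. In that case we use the norm

$$
\|h\|\equiv n^{1/d-1/2}\,|B^{-1}h|.\tag{2.1}
$$

The next three results are proved in Section 4.

**Lemma 2.1** Suppose that the coefficients of $P$ are at most $2^L$ in absolute value and that $P(x)-2^{-L}\sum_jx_j^d$ is convex. Then a matrix that puts $P$ in Gaussian position can be found in $O(n^dL\ln n)$ operations.

**Theorem 2.2** There is a constant $\Gamma\ge1$ with the following property. If $p$ is a convex polynomial of degree at most $d$ and $\mathbb E\,\nabla^2p(\xi)\preceq2I$, then the tensor $T$ of its leading form satisfies $\|T\|_F\le\Gamma\sqrt n$.

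A constant multiple of $\sum_jx_j^d$ shows that the order $\sqrt n$ cannot be improved.

**Lemma 2.3** There is a constant $0<\gamma\le1$ with the following property. If $B$ puts the leading form of the convex polynomial $p$ in Gaussian position, then

$$
p(x+h)\ge p(x)+\nabla p(x)^Th+\gamma\|h\|^d\qquad\text{for all }x,h.\tag{2.2}
$$

To *preprocess* $p$ means to compute the following objects.

- The matrices $B$ and $B^{-1}$, by Lemma 2.1.
- The tensor $T$ of $\tilde P$. This takes $d$ matrix products, one for each index.
- An alias table [21] that draws $\alpha=(i_1,\dots,i_d)$ with probability $T_\alpha^2/\|T\|_F^2$ in $O(1)$ operations.

Under the hypotheses of Lemma 2.1, preprocessing costs $O(\mu(n)+n^dL\ln n)$ operations.

**Lemma 2.4** Let $p$ be preprocessed, let $h\in R^n$, and let $0<\beta\le1$ and $0<\rho<1/2$. In $O(\beta^{-2}n^{d-1}\ln(1/\rho))$ operations we can compute a random vector $g$ such that, for each fixed $u\in R^n$,

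$$
|(g-\nabla P(h))^Tu|\le\beta\,\|h\|^{d-1}\|u\|\tag{2.3}
$$

with probability at least $1-\rho$.

**Proof:** If $h=0$, take $g=0$. Otherwise let $\tilde h=B^{-1}h$ and $\tilde u=B^{-1}u$, and define two distributions on index tuples:

$$
\pi'_\alpha=\frac{T_\alpha^2}{\|T\|_F^2},\qquad \pi''_\alpha=\frac1n\prod_{k=2}^d\frac{\tilde h_{i_k}^2}{|\tilde h|^2}.
$$

Let $\pi=(\pi'+\pi'')/2$. Once an alias table for the numbers $\tilde h_i^2$ has been built, a draw from $\pi$ costs $O(1)$ operations. A draw $\alpha$ yields the vector

$$
v=\pi_\alpha^{-1}\,T_\alpha\,\tilde h_{i_2}\cdots\tilde h_{i_d}\;e_{i_1}.
$$

Let $\bar v$ be the average of $s$ independent such vectors, and put $g=d\,B^{-T}\bar v$. Then $\mathbb Eg=\nabla P(h)$ and $g^Tu=d\,\bar v^T\tilde u$.

Put $\sigma=\|T\|_F|\tilde h|^{d-1}|\tilde u|$. The inequalities $\pi\ge\pi'/2$ and $\pi\ge\sqrt{\pi'\pi''}$ give, respectively,

$$
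\mathbb E(v^T\tilde u)^2\le2\sigma^2,\qquad|v^T\tilde u|\le\sqrt n\,\sigma .
$$

Let $\tau=\beta n^{(1-d)/2}/(d\Gamma)$, so that $\sqrt n\,\tau\le1$. By Bernstein's inequality, $\bar v^T\tilde u$ differs from its mean by more than $\tau\sigma$ with probability at most

$$
2\exp\Big(-\frac{s\tau^2}{4+\frac43\sqrt n\,\tau}\Big)\le2e^{-s\tau^2/6}.
$$

Take $s=\lceil6\tau^{-2}\ln(2/\rho)\rceil$. Theorem 2.2, applied to $\tilde P$, gives

$$
d\tau\sigma\le\beta n^{1-d/2}|\tilde h|^{d-1}|\tilde u|=\beta\|h\|^{d-1}\|u\|.
$$

The work is $O(s+n^2)$. (Q.E.D.)

## 3. Development of the Algorithm

In this section we solve

$$
\text{minimize}\quad F(x)\equiv\phi\big(x,p_1(x),\dots,p_m(x)\big)\quad\text{over}\quad X\equiv[-1,1]^n,\tag{3.1}
$$

where the $p_i$ are convex polynomials with leading forms $P_i$. Let $F^*$ be the optimal value. The following conditions are in force throughout the section. Section 5 shows how to arrange them for $(CP)$.

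**A1.** The function $\phi:R^n\times R^m\to R$ is convex, and is nondecreasing in each of its last $m$ arguments. A call to $\phi$ returns its value and a subgradient at a given point.

**A2.** $F(x)-F^*\le2^L$ for all $x\in X$.

**A3.** The coefficients of each $P_i$ are at most $2^L$ in absolute value, and $P_i(x)-2^{-L}\sum_jx_j^d$ is convex.

The algorithm keeps an *anchor* $a\in X$, about which every polynomial is expanded. A trial point $y'$ is examined through the midpoint $(a+y')/2$.

**Lemma 3.1** Let the $p_i$ be preprocessed, and let $a\in X$. After $O(mn^d)$ operations that depend only on $a$, the following can be done for any $y'\in X$ and any $0<\rho<1/2$. With one call to $\phi$ and $O(mn^{d-1}\ln(m/\rho))$ operations, we compute a random affine function $\lambda$ such that, for each fixed $y\in X$,

$$
\lambda(y')\ge F\Big(\frac{a+y'}2\Big)\qquad\text{and}\qquad\lambda(y)\le\frac{F(a)+F(y)}2\tag{3.2}
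$$

with probability at least $1-\rho$.

An exact tangent plane of $y\mapsto F((a+y)/2)$ at $y'$ would satisfy (3.2) for all $y$ at once. The cheaper function $\lambda$ comes with no guarantee at points that are chosen after it has been drawn.

Our trial points are approximate volumetric centers. We use the volume guarantee of Vaidya's method in the following form.

**Lemma 3.2** (Vaidya [20]; see also [3]) Let $Y\subset R^n$ be a parallelotope. There is a deterministic procedure with $N=O(n\ln n)$ rounds. In round $k$ it names a point $y^k$ and receives an arbitrary nonzero vector $g^k$. It uses $O(n^3N)$ operations in all, and at the end

$$
\operatorname{vol}\{y\in Y\mid(g^k)^T(y-y^k)\le0,\ k=1,\dots,N\}\le n^{-5n}\operatorname{vol}Y.
$$

The cuts made at one anchor are not carried over to the next. Instead, we summarize them in an ellipsoid.

**Lemma 3.3** Let $E$ be an ellipsoid and let $Q$ be a polytope given by $N'\ge n$ inequalities. In $O(n^3N')$ operations we can find an ellipsoid $E^+\supset E\cap Q$ such that $\operatorname{vol}E^+\le\operatorname{vol}E$ and

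$$
\operatorname{vol}E^+\le\max\{2^{-n}\operatorname{vol}E,\ (2n)^n\operatorname{vol}Q\}.
$$

Lemmas 3.1 and 3.3 are proved in Section 4. In the algorithm, $J$ is a sufficiently large constant multiple of $L$, and $\rho=\delta/((n+2)NJ)$.

**Algorithm 3.4**

**Initialization:** Preprocess $p_1,\dots,p_m$. Let $a\leftarrow0$ and $E\leftarrow\{y\mid|y|\le\sqrt n\}$.

**For** $J$ iterations **do**:

1. Compute $F(a)$, and carry out the work of Lemma 3.1 that depends only on $a$. Write $E=\{c+Au\mid|u|\le1\}$, and let $Y=\{c+Au\mid\|u\|_\infty\le1\}$.

2. Run the procedure of Lemma 3.2 on $Y$, answering round $k$ as follows.
   - If $y^k\notin X$, let $g^k$ be the outer normal of a facet inequality of $X$ that $y^k$ violates.
   - If $y^k\in X$, call the round *active*. Draw $\lambda_k$ by Lemma 3.1 with $y'=y^k$, using fresh randomness. Let $g^k=\nabla\lambda_k$, or $g^k=e_1$ if this gradient is zero.

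3. Apply Lemma 3.3 to $E$ and
$$Q=\{y\in X\cap Y\mid\lambda_k(y)\le F(a)\text{ for every active }k\},$$
and let $E\leftarrow E^+$.

4. If some round was active, choose an active $k$ that minimizes $\lambda_k(y^k)$. Evaluate $F$ exactly at $(a+y^k)/2$. If the value is below $F(a)$, let $a\leftarrow(a+y^k)/2$.

**Output** $a$.

**Theorem 3.5** Let A1–A3 hold and let $0<\delta<1/2$. With probability at least $1-\delta$, Algorithm 3.4 returns a point $a\in X$ with $F(a)\le F^*+2^{-L}$. It makes $O(nL\ln n)$ calls to $\phi$ and uses

$$
O\Big(m\,\mu(n)+mn^dL\,\ln n\,\ln\frac{mnL}\delta\Big)
$$

other operations.

**Proof:** Fix a minimizer $y^*$ of $F$ over $X$, and define the simplex

$$
\Delta=(1-4^{-L})\,y^*+4^{-L}\operatorname{conv}\{0,e_1,\dots,e_n\}\subset X.
$$

Its volume is $4^{-nL}/n!$. The function $F$ is convex by A1, so A2 gives $F\le F^*+2^{-L}$ on $\Delta$.

Let $Z$ consist of $y^*$ and the $n+1$ vertices of $\Delta$. This set does not depend on the random choices. Apply Lemma 3.1 in each active round, conditionally on the past. By a union bound, with probability at least $1-\delta$ the inequalities (3.2) hold in every active round and for every $y\in Z$. We assume this event from now on.

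The value $F(a)$ never increases. Suppose, for a contradiction, that it stays above $F^*+2^{-L}$ to the end.

We first show that $Z\subset E$ at all times. Initially $Z\subset X\subset E$. Suppose that $Z\subset E$ when an iteration begins, and let $y\in Z$. Then $F(y)\le F(a)$, so (3.2) gives $\lambda_k(y)\le F(a)$ for every active $k$. Since $E\subset Y$, it follows that $y\in E\cap Q\subset E^+$.

Now consider one iteration, and let $G=F(a)-F^*$ at its beginning. There are two cases.

*Case 1: some active round has $\lambda_k(y^k)\le F(a)-G/4$.* By the first inequality in (3.2), Step 4 reduces the gap to at most $3G/4$.

*Case 2: every active round has $\lambda_k(y^k)>F(a)-G/4$.* The second inequality in (3.2) gives $\lambda_k(y^*)\le F(a)-G/2$. In particular, no $\lambda_k$ is constant, so $g^k=\nabla\lambda_k$ in every active round.

Let $y\in Q$ and $\bar y=(y+y^*)/2$. Then $\bar y\in X\cap Y$, and for every active $k$,

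$$
\lambda_k(\bar y)\le F(a)-G/4<\lambda_k(y^k).
$$

Thus $(g^k)^T(\bar y-y^k)\le0$ in the active rounds. The same inequality holds in the other rounds, because $\bar y\in X$. Hence $(Q+y^*)/2$ lies in the set whose volume is bounded in Lemma 3.2. Since $\operatorname{vol}Y\le n^{n/2}\operatorname{vol}E$ and $n\ge2$, we obtain

$$
\operatorname{vol}Q\le2^nn^{-5n}n^{n/2}\operatorname{vol}E\le(4n)^{-n}\operatorname{vol}E.
$$

Lemma 3.3 now gives $\operatorname{vol}E^+\le2^{-n}\operatorname{vol}E$.

By A2, Case 1 occurs $O(L)$ times. The volume of $E$ never increases. It starts below $(2\sqrt n)^n$, and it remains at least $\operatorname{vol}\Delta=2^{-O(nL)}$. So Case 2 also occurs $O(L)$ times. This contradicts the choice of $J$.

It remains to count operations. Preprocessing costs $O(m\mu(n)+mn^dL\ln n)$. In one iteration:

- Steps 1 and 4 cost $O(mn^d)$ operations and $O(1)$ calls to $\phi$.
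- The functions $\lambda_k$ cost $O(Nmn^{d-1}\ln(m/\rho))$ operations and at most $N$ calls to $\phi$.
- Lemmas 3.2 and 3.3 cost $O(n^3N)$ operations, which is dominated by the previous bound because $d\ge4$.

Substituting $N=O(n\ln n)$ and multiplying by $J=O(L)$ finishes the proof. (Q.E.D.)

## 4. Analysis

The results of this section appear in the order in which they are needed. A number in brackets refers to an earlier statement of the same result. The letter $C$ denotes a constant whose value may change from line to line.

**Lemma 4.1** There is a constant $K\ge1$ such that the following hold for univariate polynomials of degree at most $d$.

(a) If $\sum_{j}c_jt^j$ is convex and $b(t)=\sum_{j\ge2}c_jt^j$, then $\sum_{j\ge2}|c_j|\le K\,b(1)$.

(b) If $\psi\ge0$ on $[-1,1]$, then $\psi'(0)^2\le K\,\psi(0)\int_{-1}^1\psi$.

**Proof:** For (a), convexity gives $0\le b\le b(1)$ on $[0,1]$. The claim follows because all norms on the space of polynomials of degree at most $d$ are equivalent.

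For (b), note that $\psi(0)=0$ forces $\psi'(0)=0$, so assume $\psi(0)>0$. By equivalence of norms, $|\psi|$ and $|\psi''|$ are at most $M=C\int_{-1}^1\psi$ on $[-1,1]$. Taylor's formula gives $t|\psi'(0)|\le\psi(0)+Mt^2/2$ for $0\le t\le1$. Take $t=\sqrt{\psi(0)/M}$. (Q.E.D.)

Let $\mathbf 1$ be the vector of ones and $\mathbf 1_S$ the indicator vector of a set $S$. We write $\circ$ for the coordinatewise product.

**Lemma 4.2** There is a constant $C_0\ge1$ with the following property. If $f$ is a convex polynomial on $R^n$ of degree at most $d$ that is even in each variable, then

$$
\nabla^2f(\mathbf 1)\preceq C_0\operatorname{diag}(\nabla f(\mathbf 1)).
$$

**Proof:** Since $f$ is convex and even in $t_i$, it is nondecreasing in $|t_i|$, and $\partial_if(t)\ge0$ whenever $t_i\ge0$. Put

$$
A=\nabla^2f(\mathbf 1),\qquad w=\nabla f(\mathbf 1),\qquad w(S)=\sum_{i\in S}w_i .
$$

By adding $\epsilon|t|^2$ to $f$ and letting $\epsilon\to0$, we may assume that every $w_i$ is positive. The function

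$$
D(u)=f(\mathbf 1+u)-f(\mathbf 1)-w^Tu
$$

is convex and nonnegative.

*One block of coordinates.* Let $w(S)\le\omega$ and $\kappa\ge1$. Monotonicity gives $f(\mathbf 1-\mathbf 1_S)\le f(\mathbf 1)$, so $D(-\mathbf 1_S)\le\omega$. Lemma 4.1(a), applied to $t\mapsto D(-t\mathbf 1_S)$, then gives $D(\kappa\mathbf 1_S)\le K\kappa^d\omega$.

If $u$ is supported in $S$ and $\|u\|_\infty\le\kappa$, then $f(\mathbf 1+u)\le f(\mathbf 1+\kappa\mathbf 1_S)$. Therefore

$$
D(u)\le D(\kappa\mathbf 1_S)+2\kappa\omega\le(K+2)\kappa^d\omega.\tag{4.1}
$$

When $\|u\|_\infty\le1$, a second use of Lemma 4.1(a) gives

$$
u^TAu\le2K\,D(u)\le C\omega.\tag{4.2}
$$

*Two blocks.* Let $S$ and $S'$ be disjoint, with $w(S)\le\omega$, $w(S')\le\omega'$ and $0<\omega\le\omega'$. Let $u$ be supported in $S$ and $u'$ in $S'$, with entries in $[-1,1]$.

For $i\in S$, the polynomial $\psi_i(s)=\partial_if(\mathbf 1+su')$ is nonnegative. It satisfies $\psi_i(0)=w_i$ and $\psi_i'(0)=(Au')_i$. Put $\kappa=(\omega'/\omega)^{1/d}$. For $|s|\le1$, convexity and (4.1) give

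$$
\begin{aligned}
\kappa\sum_{i\in S}\psi_i(s)&\le f(\mathbf 1+su'+\kappa\mathbf 1_S)-f(\mathbf 1+su')\\
&\le D(su'+\kappa\mathbf 1_S)+\kappa\omega\\
&\le\tfrac12D(2su')+\tfrac12D(2\kappa\mathbf 1_S)+\kappa\omega\ \le\ C\omega'.
\end{aligned}
$$

By Lemma 4.1(b) and the Cauchy–Schwarz inequality,

$$
|u^TAu'|\le\sum_{i\in S}|\psi_i'(0)|\le C\sqrt{\omega\omega'/\kappa}=C\sqrt{\omega\omega'}\,\Big(\frac\omega{\omega'}\Big)^{1/(2d)}.\tag{4.3}
$$

*An arbitrary vector $u$.* Order the coordinates so that $|u_1|\ge\dots\ge|u_n|$, and let $s_i=w_1+\dots+w_i$, with $s_0=0$. For each integer $k$ put

$$
S_k=\{i\mid2^{k-1}<s_i\le2^k\},\qquad\nu_k=\max_{i\in S_k}|u_i|,
$$

with $\nu_k=0$ when $S_k$ is empty. Then $w(S_k)\le2^k$.

Consider the step function that equals $u_i^2$ on $(s_{i-1},s_i]$. If $S_k$ is nonempty, this function is at least $\nu_k^2$ on $(2^{k-2},2^{k-1}]$. Integrating it gives

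$$
\sum_k2^k\nu_k^2\le4\sum_iw_iu_i^2.
$$

Split $u$ according to the sets $S_k$, and apply (4.2) and (4.3) with the weight bounds $2^k$. We obtain

$$
u^TAu\le C\sum_{k,l}(2^{k/2}\nu_k)(2^{l/2}\nu_l)\,2^{-|k-l|/(2d)}\le C\sum_k2^k\nu_k^2\le C\sum_iw_iu_i^2 .
$$

(Q.E.D.)

**Lemma 4.3** Let $p$ be a convex polynomial of degree at most $d$, and let $H=\nabla^2p(\xi)$. For every fixed $n\times n$ matrix $A$,

$$
\mathbb E\,(A\xi)^TH(A\xi)\le C_0\,\mathbb E\operatorname{tr}\big(H(AA^T+A^TA)\big).
$$

**Proof:** Let $W=\mathbb EH$, and write $A=M+R$ with $M$ symmetric and $R$ skew-symmetric.

Choose orthonormal coordinates in which $M=\operatorname{diag}(u)$. The polynomial $f(t)=\mathbb E\,p(t\circ\xi)$ is convex and is even in each variable. Integration by parts gives $\partial_if(\mathbf 1)=W_{ii}$. By Lemma 4.2,

$$
\mathbb E\,(M\xi)^TH(M\xi)=u^T\nabla^2f(\mathbf 1)u\le C_0\operatorname{tr}(WM^2).
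$$

The matrix $e^{sR}$ is orthogonal, so $\mathbb E\,p(e^{sR}\xi)$ does not depend on $s$. Differentiating twice at $s=0$ and integrating by parts gives

$$
\mathbb E\,(R\xi)^TH(R\xi)=-\mathbb E\,\nabla p(\xi)^TR^2\xi=\operatorname{tr}(WR^TR).
$$

Since $H\succeq0$, the left side of the lemma is at most twice the sum of these two expectations. Finally, $2(M^2+R^TR)=AA^T+A^TA$. (Q.E.D.)

**Theorem 4.4 [Theorem 2.2]** If $p$ is a convex polynomial of degree at most $d$ and $\mathbb E\,\nabla^2p(\xi)\preceq2I$, then its leading tensor satisfies $\|T\|_F\le\Gamma\sqrt n$.

**Proof:** Let $k=d-2$, and let $\xi^1,\dots,\xi^k$ be independent standard Gaussian vectors. Put $\xi=k^{-1/2}\sum_j\xi^j$ and $H=\nabla^2p(\xi)$.

We claim that for $0\le j\le k$, and for every array $M$ with $j+1$ indices, symmetric or not, the random vector $v=M[\,\cdot\,,\xi^1,\dots,\xi^j]$ satisfies

$$
\mathbb E\,v^THv\le2(2C_0)^j\|M\|_F^2.\tag{4.4}
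$$

For $j=0$ this is the hypothesis. For $j\ge1$ write $v=A\xi^j$, where $A=M[\,\cdot\,,\xi^1,\dots,\xi^{j-1},\,\cdot\,]$. Condition on all the Gaussian vectors except $\xi^j$. Then $A$ is fixed, and $p(\xi)$ is a convex polynomial in $\xi^j$ with Hessian $H/k$. Apply Lemma 4.3 to this polynomial and remove the conditioning. This gives

$$
\mathbb E\,v^THv\le C_0\sum_{l=1}^n\mathbb E\Big[(Ae_l)^TH(Ae_l)+(A^Te_l)^TH(A^Te_l)\Big].
$$

Each of the vectors $Ae_l$ and $A^Te_l$ has the form covered by (4.4) for $j-1$. Its array is a slice of $M$, obtained by fixing the last or the first index. The squared Frobenius norms of these $2n$ slices sum to $2\|M\|_F^2$. This proves (4.4) by induction.

Now let $V=T[\,\cdot\,,\,\cdot\,,\xi^1,\dots,\xi^k]$, which is a symmetric random matrix. Applying (4.4) to each of its columns gives

$$
\mathbb E\operatorname{tr}(VHV)\le2(2C_0)^k\|T\|_F^2.
$$

The derivative of $p$ of order $d$ is the constant tensor $d!\,T$. Integrating by parts once in each $\xi^j$ therefore gives

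$$
\mathbb E\operatorname{tr}(HV)=k^{-k/2}\,d!\,\|T\|_F^2.
$$

Since $H\succeq0$, the Cauchy–Schwarz inequality gives

$$
\mathbb E\operatorname{tr}(HV)\le(\mathbb E\operatorname{tr}H)^{1/2}\big(\mathbb E\operatorname{tr}(VHV)\big)^{1/2}\le2(2C_0)^{k/2}\sqrt n\,\|T\|_F.
$$

Comparing the last two displays proves the theorem. (Q.E.D.)

**Lemma 4.5 [Lemma 2.3]** If $B$ puts the leading form $P$ of the convex polynomial $p$ in Gaussian position, then (2.2) holds.

**Proof:** The coefficient of $t^d$ in $p(x+th)$ is $P(h)$. By Lemma 4.1(a),

$$
p(x+h)-p(x)-\nabla p(x)^Th\ge P(h)/K.
$$

It remains to bound $P$ from below. For $u\in R^n$, the polynomial $t\mapsto\mathbb E\,\tilde P(\xi+tu)$ is convex, even and nonnegative. Its quadratic coefficient is $u^TW(B)u/2\ge|u|^2/4$. By Lemma 4.1(a), and then by convexity and homogeneity,

$$
\frac{|u|^2}{4K}\le\mathbb E\,\tilde P(\xi+u)\le2^{d-1}\big(\mathbb E\,\tilde P(\xi)+\tilde P(u)\big).
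$$

Euler's identity and integration by parts give $d\,\mathbb E\,\tilde P(\xi)=\operatorname{tr}W(B)\le2n$. Hence $\tilde P(u)\ge n$ whenever $|u|^2=2^{d+2}Kn$. By homogeneity,

$$
P(h)\ge(2^{d+2}K)^{-d/2}\,n^{1-d/2}|B^{-1}h|^d=(2^{d+2}K)^{-d/2}\|h\|^d .
$$

(Q.E.D.)

**Lemma 4.6 [Lemma 2.1]** Suppose that the coefficients of $P$ are at most $2^L$ in absolute value and that $P(x)-2^{-L}\sum_jx_j^d$ is convex. Then $P$ can be put in Gaussian position in $O(n^dL\ln n)$ operations.

**Proof:** We use the potential

$$
\Phi(B)=\mathbb E\,P(B\xi)-\ln|\det B|,
$$

which depends only on $\Sigma=BB^T$. Let $w_1,\dots,w_n$ be the eigenvalues of $W=W(B)$, and put

$$
\Lambda=\operatorname{tr}\big((I-W)^2(I+W)^{-1}\big)=\sum_i\frac{(1-w_i)^2}{1+w_i},\qquad\theta=\frac1{4C_0}.
$$

Start from $B_0=2^{-CL}I$, with $C$ so large that $\mathbb E\,P(B_0\xi)\le1$. Then $\Phi(B_0)=O(nL)$. While $\Lambda\ge1/6$, let

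$$
B'=B\big(I+\theta(I-W)(I+W)^{-1}\big),
$$

and replace $B$ by the Cholesky factor of $B'B'^T+\zeta I$. The number $\zeta=2^{-O(L)}$ is chosen below.

When the loop stops, every $w_i$ lies in $[1/2,2]$, as required. By Wick's formula, $\mathbb E\,\nabla^2P(B\xi)$ is a constant multiple of the tensor of $P$ contracted with $(d-2)/2$ copies of $\Sigma$. One pass of the loop therefore costs $O(n^d)$ operations. We now bound the number of passes.

*The step from $B$ to $B'$.* Write $W=U\operatorname{diag}(w)U^T$ with $U$ orthogonal. Let

$$
f(t)=\mathbb E\,P\big(BU(t\circ\xi)\big),\qquad u_i=\frac{1-w_i}{1+w_i}\in[-1,1].
$$

Then $\nabla f(\mathbf 1)=w$ and $\mathbb E\,P(B'\xi)=f(\mathbf 1+\theta u)$. If every $t_i\ge1/2$, then Lemma 4.2, applied to $z\mapsto f(t\circ z)$, gives

$$
\nabla^2f(t)\preceq2C_0\operatorname{diag}(\nabla f(t)).\tag{4.5}
$$

For $0\le s\le\theta$, put $\psi(s)=\sum_iu_i^2\,\partial_if(\mathbf 1+su)$. By the Cauchy–Schwarz inequality, (4.5), and $u_i^4\le u_i^2$,

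$$
\psi'(s)=(u\circ u)^T\nabla^2f(\mathbf 1+su)\,u\le2C_0\psi(s).
$$

Hence $\psi(s)\le e^{1/2}\psi(0)\le2\psi(0)$. By (4.5) again, the second derivative of $s\mapsto f(\mathbf 1+su)$ is at most $4C_0\psi(0)$. Consequently

$$
f(\mathbf 1+\theta u)\le f(\mathbf 1)+\theta w^Tu+\frac\theta2\sum_iw_iu_i^2.
$$

Since $\theta\le1/4$, we also have $-\ln(1+\theta u_i)\le-\theta u_i+\theta u_i^2/2$. Adding these bounds and using $(w_i-1)u_i=-(1+w_i)u_i^2$ gives

$$
\Phi(B')\le\Phi(B)-\theta\Lambda/2.\tag{4.6}
$$

*The choice of $\zeta$.* Let $\sigma=\max_j\Sigma_{jj}$. The hypothesis implies $P(x)\ge2^{-L}\sum_jx_j^d$. Together with Hadamard's inequality, this gives

$$
\Phi(B)\ge2^{-L}\sigma^{d/2}-\frac n2\ln\sigma.
$$

Thus $\inf\Phi\ge-O(nL)$, and the entries of $\Sigma$ are at most $2^{O(L)}$ in absolute value on the set where $\Phi\le\Phi(B_0)$.

Now $\mathbb E\,P(B\xi)$ is a polynomial in $\Sigma$ with $2^{O(L)}$ terms and coefficients of size at most $2^{O(L)}$. So on this set, adding $\zeta I$ to $\Sigma$ with $0<\zeta\le1$ raises $\Phi$ by at most $2^{O(L)}\zeta$. Choose $\zeta=2^{-O(L)}$ so that this increase is at most $\theta/24$ and $\zeta I\preceq B_0B_0^T$. By (4.6), each pass then lowers $\Phi$ by at least $\theta\Lambda/4\ge\theta/24$.

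*The rate of decrease.* Every iterate has $\Sigma\succeq\zeta I$. Since $\nabla^2P(x)\succeq2^{-L}\operatorname{diag}(x_j^{d-2})$, we have

$$
w_i\ge2^{-L}\zeta^{d/2}=2^{-O(L)}.
$$

By polar decomposition, every value of $\Phi$ is attained at a matrix $BS$ with $S$ symmetric and positive definite. The function $S\mapsto\mathbb E\,P(BS\xi)$ is convex, and its gradient at $I$ is $W$. Hence

$$
\Phi(BS)\ge\Phi(B)+\operatorname{tr}\big(W(S-I)\big)-\ln\det S.
$$

The right side is smallest at $S=W^{-1}$. Therefore

$$
\Phi(B)-\inf\Phi\le\sum_i(w_i-1-\ln w_i)\le CL\Lambda.
$$

To check the last inequality, compare the two sums term by term. If $w\ge1/2$, then $w-1-\ln w\le(w-1)^2/w\le3(w-1)^2/(1+w)$. If $2^{-O(L)}\le w<1/2$, then $w-1-\ln w=O(L)$, while $(w-1)^2/(1+w)\ge1/6$.

Each pass thus multiplies $\Phi-\inf\Phi$ by at most $1-1/(CL)$. After $O(L\ln n)$ passes this difference is at most $L$. Each pass also lowers it by at least $\theta/24$, so only $O(L)$ more passes are possible. (Q.E.D.)

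**Lemma 4.7 [Lemma 3.1]** Let the $p_i$ be preprocessed. After $O(mn^d)$ operations at the anchor $a$, an affine function that satisfies (3.2) for each fixed $y$, with probability at least $1-\rho$, costs one call to $\phi$ and $O(mn^{d-1}\ln(m/\rho))$ operations.

**Proof:** Consider first a single polynomial $p=p_i$, with leading form $P$ and with its own norm (2.1). Its Taylor expansion at the anchor is

$$
p(a+h)=q(h)+P(h),\qquad\deg q\le d-1.
$$

The coefficients of $q$ are obtained by contracting the tensors of the homogeneous parts of $p$ repeatedly with $a$. This takes $O(n^d)$ operations. Afterwards $q$ and $\nabla q$ can be evaluated exactly in $O(n^{d-1})$ operations. The form $P$ does not depend on $a$, so the preprocessing is not repeated.

Let $x=(a+y')/2$, $h=x-a$ and $\beta=2^{-d-2}\gamma$. Draw $g$ by Lemma 2.4, with failure probability $\rho/(2m)$. Define the affine function

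$$
\ell(z)=q(h)+\frac{g^Th}d+\beta\|h\|^d+\big(\nabla q(h)+g\big)^T(z-x).
$$

Now fix $y$, and put

$$
\bar z=(a+y)/2,\qquad u=\bar z-x,\qquad v=\bar z-a,
$$

so that $h=v-u$. With probability at least $1-\rho/m$, inequality (2.3) holds for both of the directions $h$ and $u$. Assume that it does. Since $P(h)=\nabla P(h)^Th/d$, we get

$$
p(x)\le\ell(x)\le p(x)+2\beta\|h\|^d.\tag{4.7}
$$

Let $\nu=\max\{\|u\|,\|v\|\}$, so that $\|h\|\le2\nu$. By (4.7), (2.3) and (2.2),

$$
\begin{aligned}
\ell(\bar z)&\le p(x)+\nabla p(x)^Tu+2\beta\|h\|^d+\beta\|h\|^{d-1}\|u\|\\
&\le p(\bar z)-\gamma\|u\|^d+\gamma\nu^d\\
&\le p(\bar z)+\gamma\|v\|^d.
\end{aligned}
$$

Apply (2.2) at $\bar z$ with the displacements $v$ and $-v$, and average the two inequalities. Since $\bar z+v=y$ and $\bar z-v=a$, this gives

$$
\ell(\bar z)\le\frac{p(a)+p(y)}2.\tag{4.8}
$$

Carry out this construction for each $p_i$, obtaining $\ell_1,\dots,\ell_m$. With probability at least $1-\rho$, (4.7) and (4.8) hold for all $i$.

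The function $\Psi(z)=\phi(z,\ell_1(z),\dots,\ell_m(z))$ is convex. One call to $\phi$ and $O(mn)$ operations give an affine minorant $\bar\ell$ of $\Psi$ with $\bar\ell(x)=\Psi(x)$. By A1 and (4.7), $\bar\ell(x)\ge F(x)$. By A1 and (4.8),

$$
\bar\ell(\bar z)\le\Psi(\bar z)\le\frac{F(a)+F(y)}2 .
$$

So $\lambda(\cdot)=\bar\ell\big((a+\cdot)/2\big)$ satisfies (3.2). (Q.E.D.)

**Lemma 4.8 [Lemma 3.3]** In $O(n^3N')$ operations we can find an ellipsoid $E^+\supset E\cap Q$ whose volume is at most $\operatorname{vol}E$ and at most $\max\{2^{-n}\operatorname{vol}E,(2n)^n\operatorname{vol}Q\}$.

**Proof:** We use the shallow-cut update of the ellipsoid method [8, Section 3.3]. For a unit vector $g$, the set

$$
\{y\mid|y|\le1,\ g^Ty\le1/(2n)\}
$$

lies in an ellipsoid whose volume is at most $e^{-1/(20n)}$ times that of the unit ball. This ellipsoid is the image of the ball under an explicit map $y\mapsto c_1y+(c_2g^Ty+c_3)g$.

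An inequality with zero normal is either redundant or makes $Q$ empty. In the second case any small ellipsoid will do. So assume that there are no such inequalities.

Start from $E$, and always work in coordinates in which the current ellipsoid is the unit ball. If $Q$ contains the concentric ball of radius $1/(2n)$, stop. The current volume is then at most $(2n)^n\operatorname{vol}Q$. Otherwise some inequality of $Q$ implies $g^Ty\le1/(2n)$ for its unit normal $g$, and we apply the update. The current ellipsoid always contains $E\cap Q$.

Stop also after $20n^2$ updates, when the volume has fallen by a factor of at least $2^n$. The first change of coordinates costs $O(n^2N')$ operations. Each later one costs $O(nN')$, because of the special form of the map. (Q.E.D.)

## 5. Transformation of the Initial Problem

We now bring $(CP)$ into the form (3.1).

**Proof of Theorem 1.1** Rescale the variables so that the box becomes $X$. All coefficients are then at most $2^{O(L)}$ in absolute value. Choose $U=2^{O(L)}$ with $U\ge1$ and $|p_1|\le U$ on $X$. For an accuracy $\epsilon=2^{-O(L)}\le1$, let $M=3U/\epsilon$ and

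$$
\phi(x,t)=\max\Big\{t_1,\ \max_{2\le i\le m}(Mt_i-U),\ \max_{1\le j\le r}\big(M(a_j^Tx-b_j)-U\big)\Big\}.
$$

This function satisfies A1, and a call to it costs $O(m+(r+1)n)$ operations.

At feasible points $F=p_1$, so $F^*\le z^*$. Suppose that $x\in X$ and $F(x)\le F^*+\epsilon$. Then $p_1(x)\le z^*+\epsilon$. Moreover, each constraint is violated by at most

$$
\frac{z^*+\epsilon+U}{M}\le\epsilon .
$$

To obtain A3, add $\eta\sum_jx_j^d$ to every $p_i$, with $\eta=\epsilon/(2Mn)$. This raises $F$ on $X$ by an amount between $0$ and $\epsilon/2$. The original leading forms are convex, and may be zero. So A2 and A3 hold for the modified polynomials, with $L$ replaced by some $L'=O(L)$ such that $2^{-L'}\le\eta$.

Theorem 3.5 now gives an $\epsilon/2$-minimizer of the modified function. This point is an $\epsilon$-minimizer of the original $F$. Counting the $O(nL\ln n)$ calls to $\phi$, the cost is (1.1). Taking $\epsilon=2^{-L}$ proves the first assertion.

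For the second assertion, let $\bar x\in X$ have slack at least $2^{-L}$ in every polynomial and linear constraint, and let $x^*$ be optimal. Put $\epsilon=4^{-L}/(4U)$, and tighten each of these constraints by $\epsilon$. With $s=2^L\epsilon$, the point $(1-s)x^*+s\bar x$ is feasible for the tightened program. Its objective value is at most $z^*+2Us=z^*+2^{-L-1}$.

Solve the tightened program to accuracy $\epsilon$ as above. With probability at least $1-\delta$, the result is feasible for $(CP)$ and has objective value at most $z^*+2^{-L}$. (Q.E.D.)

Finally, we show that the factor $mn^d$ in Theorem 3.5 is necessary. The problem below is of the form (3.1), and it becomes an instance of $(CP)$ after an epigraph variable is added.

**Proposition 5.1** There is a constant $\epsilon_0>0$ with the following property. Suppose that an algorithm minimizes $\max_ip_i$ over $X$ to within $\epsilon_0$, with probability at least $2/3$, for all convex $p_1,\dots,p_m$ of degree $d$ with coefficients of size $O(n^d)$. Then on some input it reads $\Omega(mn^d)$ coefficients in expectation.

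**Proof:** Let $c=\mathbf 1/2$. In the base instance, every $p_i$ equals

$$
p(x)=|x-c|^2+|x-c|^d.
$$

Each $\epsilon_0$-minimizer of this instance lies within distance $\sqrt{\epsilon_0}$ of $c$.

We have $\nabla^2p\succeq(1+|x-c|^{d-2})I$. The Hessian of a monomial $x^\alpha$ of degree $d$ has norm at most $d^22^d(1+|x-c|^{d-2})$. Hence $p+\eta x^\alpha$ is convex for $\eta=2^{-d}d^{-2}$. Form a perturbed instance by adding $\eta x^\alpha$ to a single $p_i$.

Put $\kappa=2^{-d}\eta$, and let $x_j$ be a variable that occurs in $x^\alpha$. At the point $c-(\kappa/2)e_j$, the perturbed objective is at most $\kappa-\kappa^2/2$. Within distance $\sqrt{\epsilon_0}$ of $c$, it is at least $\kappa(1-2\sqrt{\epsilon_0})^d$. So for a small enough constant $\epsilon_0$, the two instances have no common $\epsilon_0$-minimizer.

The two instances differ in one coefficient. On the base instance, the algorithm must therefore read that coefficient with probability at least $1/3$. Summing over the $m\binom{n+d-1}{d}$ choices of $i$ and $\alpha$ proves the claim. (Q.E.D.)

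## References

[1] Achlioptas, D. and F. McSherry (2007). Fast computation of low-rank matrix approximations. *Journal of the ACM* 54(2).

[2] Adil, D., R. Kyng, R. Peng and S. Sachdeva (2019). Iterative refinement for $\ell_p$-norm regression. *Proc. 30th ACM-SIAM Symposium on Discrete Algorithms*.

[3] Anstreicher, K. M. (1997). On Vaidya's volumetric cutting plane method for convex programming. *Mathematics of Operations Research* 22, 63–89.

[4] Blekherman, G. (2009). Convex forms that are not sums of squares. arXiv:0910.0656.

[5] Bubeck, S., M. B. Cohen, Y. T. Lee and Y. Li (2018). An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *Proc. 50th ACM Symposium on Theory of Computing*.

[6] Bullins, B. (2018). Fast minimization of structured convex quartics. arXiv:1812.10349.

[7] Figiel, T. and N. Tomczak-Jaegermann (1979). Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics* 33, 155–171.

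[8] Grötschel, M., L. Lovász and A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

[9] Huard, P. (1967). Resolution of mathematical programming with nonlinear constraints by the method of centers. In *Nonlinear Programming* (J. Abadie, ed.), North-Holland, Amsterdam, 207–219.

[10] Jiang, H., Y. T. Lee, Z. Song and S. C. Wong (2020). An improved cutting plane method for convex optimization, convex-concave games, and its applications. *Proc. 52nd ACM Symposium on Theory of Computing*.

[11] Le Gall, F. and F. Urrutia (2018). Improved rectangular matrix multiplication using powers of the Coppersmith–Winograd tensor. *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms*.

[12] Lotti, G. and F. Romani (1983). On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science* 23, 171–185.

[13] Marsden, A., L. O'Carroll, A. Sidford and C. Zhang (2025). Isotropic noise in stochastic and quantum convex optimization. Preprint.

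[14] Mehrotra, S. and J. Sun (1990). An algorithm for convex quadratic programming that requires $O(n^{3.5}L)$ arithmetic operations. *Mathematics of Operations Research* 15, 342–363.

[15] Mehrotra, S. and J. Sun (1988). An algorithm for solving smooth convex programs based on Newton's method. Technical Report 88-08, Department of Industrial Engineering and Management Sciences, Northwestern University.

[16] Mehrotra, S. and J. Sun (1991). A method of analytic centers for quadratically constrained convex quadratic programs. *SIAM Journal on Numerical Analysis* 28, 529–544.

[17] Nesterov, Yu. (2022). Quartic regularity. arXiv:2201.04852.

[18] Paouris, G. and P. Valettas (2018). On Dvoretzky's theorem for subspaces of $L_p$. *Journal of Functional Analysis* 275, 2225–2252.

[19] Slot, L., D. Steurer and M. Wiedmer (2025). Hesse's redemption: efficient convex polynomial programming. arXiv:2511.03440.

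[20] Vaidya, P. M. (1996). A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming* 73, 291–341.

[21] Vose, M. D. (1991). A linear algorithm for generating random numbers with a given distribution. *IEEE Transactions on Software Engineering* 17, 972–975.
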